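# Limits of Risk Quantification in Stochastic Simulation under a Second-Moment Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested simulation estimates the Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) of a mean response under input uncertainty. Zhu, Liu and Zhou proved consistency under a "Weak Assumption": the response has a finite second moment, and the mean response has a positive density that is continuously differentiable near the VaR. Their confidence intervals require a much stronger assumption. We determine the best worst-case half-widths, up to constants, under a quantitative form of the Weak Assumption. With $N$ scenarios and $M\ge 10\log N$ runs per scenario, they are $N^{-1/2}+(M\log N)^{-1/2}$ for VaR and $N^{-1/2}+(M\log N)^{-3/4}$ for CVaR. The optimal VaR estimator is asymptotically normal when $N=o(M\log M)$, and no estimator is uniformly $\sqrt N$-consistent when $N/(M\log M)\to\infty$. When $\Gamma$ runs may be allocated sequentially, the best half-widths are $\Gamma^{-2/5}$ for VaR and $\Gamma^{-1/2}$ for CVaR. We also obtain the exact orders for every higher integer smoothness of the density.

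## 1. Introduction and Motivation

The parameters of a simulation model are usually fitted to limited data, so the mean response of the model is itself uncertain. Zhu, Liu and Zhou [2020], henceforth ZLZ, measure the resulting risk by the VaR and CVaR of the mean response. They draw $N$ parameter scenarios, average $M$ runs at each, and report the empirical risk of the averages.

ZLZ work with two sets of conditions. The Weak Assumption restricts input uncertainty and simulation noise separately, and they derive consistency from it. The Strong Assumption, adapted from Gordy and Juneja [2010], requires a smooth joint density for the mean response and the normalized noise. It gives asymptotic normality for $N$ up to order $M^2$, and half-widths of order $\Gamma^{-1/3}$ for a budget $\Gamma$.

The distinction matters because simulation noise can be very uneven. In a queueing model, for example, the variance of an output may rise sharply over a narrow range of arrival rates. A moment bound allows such behavior, whereas the constants in a joint smoothness condition deteriorate.

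In this paper we ask what can be guaranteed under the Weak Assumption alone. We attach fixed bounds to its conditions (Assumption 2.1) and make three contributions.

1. For the $(N,M)$ design with $M\ge10\log N$, we prove lower bounds for all estimators and construct estimators that attain them. The construction gains a logarithmic factor, as in Gaussian deconvolution, although the noise law is unknown and may change with the scenario.
2. We prove that these estimators are asymptotically normal, with the noise-free variance, on a range of $(N,M)$ whose order cannot be enlarged in the worst case.
3. We find the optimal half-widths over all sequential procedures, with no logarithmic gap. They are smaller than the $\Gamma^{-1/3}$ that the ZLZ estimators achieve under the Strong Assumption.

**Table I.** Worst-case half-width for budget $\Gamma$ under Assumption 2.1 with $s=1$. Each entry is both an upper and a lower bound.

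| Procedure | VaR | CVaR |
|---|---|---|
| ZLZ estimators, best $(N,M)$ | $\Gamma^{-1/5}$ | $\Gamma^{-2/7}$ |
| Best estimator, best $(N,M)$ | $(\Gamma\log\Gamma)^{-1/4}$ | $(\Gamma\log\Gamma)^{-3/10}$ |
| Best sequential procedure | $\Gamma^{-2/5}$ | $\Gamma^{-1/2}$ |

The closest work on sequential sampling builds on Broadie et al. [2011]. Giles and Haji-Ali [2019] reach error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ for a tail probability and $O(\varepsilon^{-2})$ for CVaR. They assume bounded normalized moments of order $q>2$, and a bounded density for the distance to the threshold divided by the noise level. The general bounds of Haji-Ali et al. [2022], under a $q$th moment and a margin condition, give cost $O(\varepsilon^{-2-2/q})$ for a tail probability. That exponent tends to $3$ as $q\downarrow2$. By also using one derivative of the density, we obtain the exponent $5/2$ at $q=2$ and prove it optimal. Liang et al. [2026] obtain the canonical rate and a central limit theorem for CVaR, assuming a fourth moment and a smooth joint density.

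Lower bounds have been studied for more restricted noise. For binary responses, Vinayak et al. [2019] find the order $(M\log N)^{-1/2}$ in Wasserstein distance; see also *Replication Counts* [2027] for the corresponding budget problem. Nguyen [2027] treats convex penalties with bounded responses. Wang et al. [2022] state sequential complexities near $\varepsilon^{-5/2}$ for medians and trimmed means under unit-variance Gaussian noise. Their sequential lower bounds appear to conflict with the upper bounds of Giles and Haji-Ali and with our CVaR bound, and we do not use them. Our exponent $5/2$ is caused by uneven noise.

Section 2 formulates the problem. Section 3 treats fixed designs, and Section 4 treats budget allocation. Section 5 presents the example that limits sequential procedures, and Section 6 concludes.

## 2. Risk Measures and Worst-Case Half-Widths

### 2.1 Formulation

A scenario $\theta\in\mathbb R^d$ follows a known, atomless belief distribution. A *model* specifies the conditional law of the response $h$ given $\theta$. Write
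$$H=\mathbb E[h\mid\theta],\qquad F(t)=\mathbb P(H\le t),\qquad S(t)=\mathbb E(H-t)^+ .$$
For $\alpha\in(0,1)$, the VaR and CVaR of the mean response are
$$v=\inf\{t:F(t)\ge\alpha\},\qquad c=v+\frac{S(v)}{1-\alpha}=\min_t\Big\{t+\frac{S(t)}{1-\alpha}\Big\};$$
see Rockafellar and Uryasev [2000]. Fix an integer $s\ge1$ and a constant $B$.

**Assumption 2.1 (Quantitative Weak Assumption).**

(i) $\mathbb Eh^2\le B$.

(ii) On $[v-1/B,\,v+1/B]$, $F$ has an $s$ times continuously differentiable density $f$, with $f\ge1/B$ and $|f^{(j)}|\le B$ for $0\le j\le s$.

Every model satisfying the Weak Assumption of ZLZ satisfies Assumption 2.1 with $s=1$ and some $B$. Conversely, all our lower-bound examples satisfy their Weak Assumption. Throughout, $B\ge B_0(\alpha,s)\ge1$, where $B_0$ is large enough to admit these examples.

Fix $\beta\in(0,1/2)$. The *half-width* $W(\hat v)$ of an estimator is the smallest $w$ such that $\mathbb P(|\hat v-v|\le w)\ge1-\beta$ in every model satisfying Assumption 2.1. We define $W(\hat c)$ in the same way. The constants in $\lesssim$ and $\asymp$, and the threshold $N_0$ below, depend only on $\alpha,\beta,s,B$. The notation $O_P$ is uniform over these models.

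### 2.2 Sampling Designs

A *fixed design* draws $N$ independent scenarios and $M$ conditionally independent responses at each. An estimator is any randomized function of the scenarios and responses.

Let $\widehat H_M$ be the average response at a scenario. Let $\widetilde F$ and $\widetilde S$ be the empirical versions of $F$ and $S$ formed from the $N$ averages. The ZLZ estimators are the $\alpha$-quantile $\tilde v$ of $\widetilde F$ and $\tilde c=\tilde v+\widetilde S(\tilde v)/(1-\alpha)$.

A *sequential procedure* makes at most $\Gamma$ runs. It may choose the scenario of each run arbitrarily, using everything observed so far. Each run returns a fresh response.

## 3. Asymptotic Analysis of Fixed Designs

### 3.1 The Standard Estimators

We begin with a benchmark. Its VaR exponent comes from a familiar bound for discontinuous functionals [Avikainen 2009].

**Theorem 3.1 (Half-Widths of the Standard Estimators).** *Under Assumption 2.1, for $N,M\ge N_0$,*
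$$W(\tilde v)\asymp N^{-1/2}+M^{-1/3},\qquad W(\tilde c)\asymp N^{-1/2}+M^{-2/3}.$$

*Proof.* See Appendix B. ∎

These orders do not depend on $s$. The standard estimators therefore gain nothing from a smoother density.

### 3.2 Optimal Estimators

We first smooth the target, as Giles et al. [2015] do for distribution functions. Fix an even, real Schwartz function $\phi$ whose Fourier transform $\hat\phi$ is supported in $[-1,1]$ and equals $1$ near $0$. Put $\Phi(x)=\int_{-\infty}^x\phi$ and $\Psi(x)=\int_{-\infty}^x\Phi$, and define
$$F_b(t)=\mathbb E\,\Phi\Big(\frac{t-H}b\Big),\qquad S_b(t)=b\,\mathbb E\,\Psi\Big(\frac{H-t}b\Big).$$
Then $S_b'=F_b-1$.

Next we correct for noise at each frequency. Set
$$\lambda=M/2,\qquad L=1+\tfrac1{10}\log N,\qquad b=(ML)^{-1/(s+3)} .$$
At each scenario, draw $K\sim\text{Poisson}(\lambda)$, capped at $M$, and use the first $K$ responses. Define $X=\lambda^{-1}\sum_{j\le K}h_j$ and
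$$g_z(y)=\frac{iy}{1-izy},\qquad \kappa(z)=\frac{3L}{2\pi}\Big(\frac{\sinh Lz}{Lz}\Big)^4,$$
$$Z(\omega)=\int_{\mathbb R}\kappa(\tfrac12+iu)\prod_{j\le K}\big(1+g_{1/2+iu}(\omega h_j/\lambda)\big)\,du,$$
$$Y(t)=b\Psi\Big(\frac{X-t}b\Big)-\frac1{2\pi}\int_{\mathbb R}\hat\phi(b\omega)e^{-i\omega t}\,\frac{Z(\omega)-e^{i\omega X}}{\omega^2}\,d\omega. \tag{3.1}$$
The function $Y$ is real because $Z(-\omega)=\overline{Z(\omega)}$.

Let $\widehat S$ be the average of $Y$ over the $N$ scenarios, and let $\widehat F=1+\widehat S'$. Put
$$\eta=(b^{2s+2}+b/N+N^{-1.1})^{1/2},\qquad J=\{t:|t-\tilde v|\le N^{-1/4}+M^{-1/4}\}.$$
Our estimators are
$$v^*=\min\{t\in\eta\mathbb Z\cap J:\widehat F(t)\ge\alpha\},\qquad c^*=v^*+\frac{\widehat S(v^*)}{1-\alpha}, \tag{3.2}$$
where $v^*$ is the midpoint of $J$ if the set is empty. They use $s$ but not $B$. Write
$$\gamma_v=\frac{s+1}{s+3},\qquad \gamma_c=\frac{s+2}{s+3}.$$

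**Theorem 3.2 (Optimal Half-Widths for Fixed Designs).** *Under Assumption 2.1, for $N\ge N_0$ and $M\ge10\log N$,*
$$\inf_{\hat v}W(\hat v)\asymp N^{-1/2}+(M\log N)^{-\gamma_v},\qquad \inf_{\hat c}W(\hat c)\asymp N^{-1/2}+(M\log N)^{-\gamma_c}.$$
*The estimators (3.2) attain these orders. The lower bounds hold for every $M\ge1$.*

*Proof.* See Appendix C. ∎

The product in $Z$ is a Poisson estimator [Beskos et al. 2006] of $\exp(\lambda\,\mathbb E[g_z(\omega h/\lambda)\mid\theta])$. For every noise law, this is a bounded analytic function on $\operatorname{Re}z>0$, and its value at $z=0$ is the desired $e^{i\omega H}$. On the line $\operatorname{Re}z=1/2$, each factor of the product has modulus one, however large the response is. The kernel $\kappa$ extrapolates from that line toward $0$. This divides the bias by $L$ and multiplies the size of the correction by $O(e^{2L})$.

Complex analysis is used in a related way for population recovery by Polyanskiy et al. [2017]. The lower bound places a Gaussian deconvolution problem [Fan 1991] inside a small, very noisy group of scenarios.

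### 3.3 Asymptotic Normality

**Theorem 3.3 (Normality and Its Range).** *Let $N,M\to\infty$, and fix a model satisfying Assumption 2.1. If $N=o((M\log M)^{2\gamma_v})$, then*
$$\sqrt N(v^*-v)\Rightarrow\mathcal N\big(0,\ \alpha(1-\alpha)/f(v)^2\big).$$
*If $N=o((M\log M)^{2\gamma_c})$, then*
$$\sqrt N(c^*-c)\Rightarrow\mathcal N\big(0,\ \operatorname{Var}[(H-v)^+]/(1-\alpha)^2\big).$$
*Conversely, if $N/(M\log M)^{2\gamma_v}\to\infty$, then $\sqrt N\inf_{\hat v}W(\hat v)\to\infty$. The same holds for CVaR with $\gamma_c$.*

*Proof.* See Appendix C. ∎

Under the Weak Assumption, the ranges are $N=o(M\log M)$ for VaR and $N=o((M\log M)^{3/2})$ for CVaR. By Theorem 3.1, the standard estimators are uniformly $\sqrt N$-consistent only for $N=O(M^{2/3})$ and $N=O(M^{4/3})$, respectively.

## 4. Budget Allocation

**Corollary 4.1 (Best Fixed Allocation).** *Under Assumption 2.1, let $\Gamma$ be large and minimize over $N,M\ge N_0$ with $NM\le\Gamma$. The half-widths of $\tilde v$ and $\tilde c$ have orders $\Gamma^{-1/5}$ and $\Gamma^{-2/7}$. The best estimators have orders $(\Gamma\log\Gamma)^{-\gamma/(1+2\gamma)}$, with $\gamma=\gamma_v$ for VaR and $\gamma=\gamma_c$ for CVaR.*

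*Proof.* Balance the two terms in Theorems 3.1 and 3.2. In the latter, use $M\log N\le\Gamma\log\Gamma/N$ for the lower bound and $N\asymp(\Gamma\log\Gamma)^{2\gamma/(1+2\gamma)}$ for the upper bound. ∎

Since $\gamma<1$, no fixed design recovers the order $\Gamma^{-1/3}$, whatever the value of $s$. Sequential sampling improves on that order.

**Theorem 4.2 (Optimal Sequential Half-Widths).** *Under Assumption 2.1, for large $\Gamma$, the infima over sequential procedures satisfy*
$$\inf W(\hat v)\asymp\Gamma^{-(s+1)/(2s+3)},\qquad \inf W(\hat c)\asymp\Gamma^{-1/2}.$$
*If instead the scenarios are independent draws and their replication counts are chosen before any scenario or response is seen, then $W(\hat v)\gtrsim\Gamma^{-(s+1)/(2s+4)}$.*

*Proof.* See Section 5 for the lower bounds and Appendix D for the upper bounds. ∎

The procedures attaining these orders may depend on $\alpha,\beta,s,B$. They draw scenarios from the belief distribution and never inspect their values. Every drawn scenario is simulated at least once, so a fixed charge per scenario does not change the orders.

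The construction telescopes over smoothing widths $a=1,\frac12,\frac14,\dots$ and randomly discards scenarios that appear far from the threshold. Both devices are used for bounded responses by Nguyen [2027], and the screening schedule is in the spirit of Giles and Haji-Ali [2019].

The remaining task is to remove the inner bias when only a second moment is available. We use a Newton interpolation series in which each batch size is proportional to the square of the weight accumulated so far. This modifies the Taylor-series estimators of Blanchet et al. [2015] and uses random truncation as in Rhee and Glynn [2015]. At width $a$, one scenario then contributes variance $O(a)$ at expected cost $O(a^{-2})$.

## 5. A Worst-Case Example

Let $f_0(x)=\frac2\pi(1+(x-x_0)^2)^{-2}$, with $x_0$ chosen so that its $\alpha$-quantile is $0$. An atomless distribution can be mapped measurably to any law on $\mathbb R$, so we may suppose that $\theta$ has density $f_0$.

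Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. For $b\le1$, a small constant $\delta>0$ and a standard normal $\xi$, consider the two models
$$h_\pm=\theta+\chi(\theta/b)\big(\pm\delta b^{s+1}+b^{-1/2}\xi\big).$$

The noise has variance at most $1/b$ on a set of probability $O(b)$, and vanishes elsewhere. Hence $\mathbb Eh_\pm^2$ is bounded. The mean response has derivative in $[1/2,3/2]$, and its derivatives of orders $1,\dots,s+1$ are bounded uniformly in $b$. Both models therefore satisfy Assumption 2.1, and their VaRs are $\pm\delta b^{s+1}$.

A run at any scenario has Kullback–Leibler divergence at most $2\delta^2b^{2s+3}$ between the models. Choose $b=\Gamma^{-1/(2s+3)}$. By the chain rule and Pinsker's inequality, the records of any sequential procedure have total variation distance at most $\delta$. A half-width below $\delta b^{s+1}$ would give a test with both error probabilities at most $\beta$, which is impossible if $\delta<1-2\beta$. This proves the sequential VaR lower bound.

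With preassigned counts, each run falls in $[-b,b]$ with probability $O(b)$. The total divergence is then $O(\delta^2\Gamma b^{2s+4})$, and $b=\Gamma^{-1/(2s+4)}$ gives the last claim of Theorem 4.2. For CVaR, apply the same argument to $h_\pm=\theta\pm\delta\Gamma^{-1/2}+\xi$.

**Remark 5.1.** The noise in these examples is Gaussian with a known variance function, and the mean response is monotone. The sequential lower bounds persist even if each run reveals the whole function $\theta\mapsto h_\pm$ for one hidden value of $\xi$. Metamodels, common random numbers and pathwise gradients therefore cannot improve the worst-case orders.

## 6. Conclusion

Under a quantitative Weak Assumption, we have found the exact orders of the VaR and CVaR half-widths for the standard estimators, for the best estimators on the same design, and for the best sequential procedures. These are worst-case results at a fixed confidence level, and the least favorable models depend on the sample sizes. We have not optimized the constants or tested the procedures numerically. Their performance at moderate budgets remains to be studied.

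## Appendix A. Preliminary Lemmas

Let $I=[v-1/(2B),\,v+1/(2B)]$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the following form: an empirical distribution function of $N$ independent, identically distributed samples has supremum error $O_P(N^{-1/2})$. We also note that if $\widehat S$ is absolutely continuous with $\widehat S'=\widehat F-1$, then
$$t+\frac{\widehat S(t)}{1-\alpha}=v+\frac{\widehat S(v)}{1-\alpha}+\frac1{1-\alpha}\int_v^t(\widehat F-\alpha). \tag{A.1}$$

**Lemma A.1.** *For $t\in I$, $r>0$ and any random variable $X$,*
$$\mathbb E\frac1{1+(X-t)^2/r^2}\lesssim r+\frac{\mathbb E(X-H)^2}{r^2}.$$

*Proof.* For $X=H$, the event $|H-t|\le1/(2B)$ contributes at most $\pi Br$. Its complement contributes at most $\min(1,4B^2r^2)\le2Br$. For general $X$, the integrand is at most three times that for $H$ when $|X-H|\le r$. Markov's inequality handles the remaining event. ∎

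**Lemma A.2.** *For $t\in I$, $|F_b(t)-F(t)|\lesssim b^{s+1}$ and $|S_b(t)-S(t)|\lesssim b^{s+2}$.*

*Proof.* We have $F_b(t)=\int F(t+by)\phi(y)\,dy$, and likewise for $S_b$. The degree-$s$ Taylor remainder of $F$ at $t$ is $O(|x|^{s+1})$ for every increment $x$. This follows from smoothness when $|x|\le1/(2B)$ and from boundedness otherwise. Similarly, since $S'=F-1$, the degree-$(s+1)$ remainder of $S$ is $O(|x|^{s+2})$. Finally, $\int\phi=1$ and all higher moments of $\phi$ vanish. ∎

**Lemma A.3.** *Let $\eta\le w$, and let $I'\subset I$ be a deterministic interval. Suppose that $\widehat F=F^\circ+\rho$, where $\sup_{I'}|F^\circ-F|=O_P(w)$ and $\mathbb E\rho(t)^2\lesssim\eta^2$ for $t\in I'$. Then for $u\ge\eta$ and $d>0$,*
$$\mathbb P\big(|\rho(t)|>d(u+|t-v|)\text{ for some }t\in\eta\mathbb Z\cap I'\big)\lesssim\frac{\eta}{d^2u}. \tag{A.2}$$
*Define $v^*$ as in (3.2), with any random interval $J$. For each $\zeta>0$ there is a constant $A$ such that, outside an event of probability $\zeta$, the inclusions $[v-Aw,v+Aw]\subset J\subset I'$ imply*
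$$|v^*-v|\le Aw,\qquad \widehat F(v^*-\eta)<\alpha\le\widehat F(v^*).$$

*Proof.* Chebyshev's inequality bounds the probability in (A.2) by a constant times
$$d^{-2}\eta^2\sum_{t\in\eta\mathbb Z}(u+|t-v|)^{-2}\lesssim\frac\eta{d^2u}.$$
Take $d=1/(2B)$ and $u=Aw/3$ with $A$ large. With probability at least $1-\zeta$, we have $|\widehat F(t)-F(t)|\le d(2u+|t-v|)$ at all grid points of $I'$. Since $|F(t)-\alpha|\ge2d|t-v|$, the difference $\widehat F(t)-\alpha$ has the sign of $t-v$ at grid points with $|t-v|>2u$. Thus $v^*\in[v-2u,v+3u]$ and $v^*-\eta\in J$. ∎

Call a law of pairs $(H,\sigma)$ a *population*. A member of it produces $\mathcal N(H,\sigma^2)$ responses. The next lemma shows that observing the scenarios does not help in the worst case.

**Lemma A.4.** *Let two populations satisfy Assumption 2.1, and let $P_\pm$ be the laws of $M$ responses from a random member. If $\mathrm{TV}(P_+^N,P_-^N)<1-2\beta$, then every fixed-design estimator has half-width at least half the difference between their risk values. In particular, all fixed-design half-widths are $\gtrsim N^{-1/2}$.*

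*Proof.* We may take $\theta$ uniform on $[0,1)$. Choose maps $T_\pm$ that carry the uniform law to the two populations. Given an integer $n$ and shifts $u_0,\dots,u_{n-1}$, assign to $\theta$ the pair
$$T_\pm\big((n\theta+u_{\lfloor n\theta\rfloor})\bmod1\big).$$
Every choice of shifts gives a model with the required population.

Now make the shifts independent and uniform. With probability at least $1-N^2/n$, the scenarios lie in distinct cells. Given such scenarios, their pairs are independent draws from the population. The two mixtures of models therefore have distance below $1-2\beta$ for large $n$, and the testing argument of Section 5 applies.

For the last claim, take noiseless populations with densities $f_0(\cdot\mp\delta N^{-1/2})$. Their divergence is $O(\delta^2/N)$ because $(\log f_0)''$ is bounded. Both risk values differ by $2\delta N^{-1/2}$. ∎

## Appendix B. Proof of Theorem 3.1

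Put $a=M^{-1/3}$, $w=N^{-1/2}+a$ and $e=\widehat H_M-H$, so that $\mathbb Ee^2\le Ba^3$. Write $\overline F=\mathbb E\widetilde F$ and $\overline S=\mathbb E\widetilde S$.

**Upper bounds.** For $t\in I$,
$$|\overline F(t)-F(t)|\le\mathbb P(|H-t|\le a)+\mathbb P(|e|>a)\lesssim a.$$
DKW gives $\sup_I|\widetilde F-F|=O_P(w)$, and hence $\tilde v-v=O_P(w)$.

Next, $0\le(x+e)^+-x^+-e\mathbf 1\{x>0\}\le(|e|-|x|)^+$. Since $\mathbb E[e\mid\theta]=0$, Cauchy–Schwarz gives
$$0\le\overline S(v)-S(v)\le\mathbb E\big[|e|\mathbf 1\{|H-v|\le a\}\big]+\mathbb Ee^2/a\lesssim a^2.$$
Also, $\sup_I|\widetilde S-\overline S|=O_P(N^{-1/2})$, by Chebyshev's inequality at $v$ and DKW for the derivative. By (A.1), $\tilde c-c=O_P(N^{-1/2}+a^2+w^2)$, as required.

**Lower bounds.** Let $H$ have density $f_0$, and let $h=H+a^{-1/2}\xi\mathbf 1_E$ with $E=\{-a\le H<0\}$. This model satisfies Assumption 2.1, has $v=0$, and has $e$ distributed as $a\xi\mathbf 1_E$. By Lemma A.4, it suffices to treat $N^{-1/2}\le\delta a$ for VaR and $N^{-1/2}\le\delta a^2$ for CVaR, with $\delta$ small.

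For a small constant $d\in(0,1)$,
$$\overline F(da)\le F(da)-\mathbb P(E)\,\mathbb P(\xi>2)\le\alpha-da.$$
Chebyshev's inequality gives $\tilde v>da$ with probability above $1/2$.

For CVaR, the upper bound gives $|\tilde v|\le Aa$ with probability at least $0.9$, with $A$ independent of $\delta\le1$. For $|t|\le Aa$,
$$\overline S(t)-S(t)=\mathbb E\big[\mathbf 1_E(a\xi-|H-t|)^+\big]\ge d'a^2$$
for a constant $d'>0$. On the event $|\tilde v|\le Aa$, the minimization formula for $c$ gives $\tilde c-c\ge d'a^2-O_P(\delta a^2)$. Taking $\delta$ small finishes the proof. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

### C.1 Upper Bounds

A Poisson variable of mean $M/2$ exceeds $M$ with probability at most $(\sqrt e/2)^M\le e^{-M/6}$. When $M\ge10\log N$, the cap therefore affects some scenario with probability at most $N^{-2/3}$. We may thus analyze the uncapped estimator.

Put $Q=\lambda^{-2}\sum_{j\le K}h_j^2$. Then $\mathbb E[X\mid\theta]=H$ and $\mathbb E(X-H)^2=\mathbb EQ\le B/\lambda$.

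**Lemma C.1.** *For real $\omega$,*
$$\big|\mathbb E[Z(\omega)-e^{i\omega H}]\big|\le\frac{9B\omega^2}{\lambda L},\qquad |Z(\omega)-e^{i\omega X}|\le24e^{2L}\min(1,\omega^2Q).$$

*Proof.* For real $y$ and $\operatorname{Re}z>0$, direct calculation gives
$$|1-izy|\ge\frac{\operatorname{Re}z}{|z|},\qquad |g_z(y)|\le\frac1{\operatorname{Re}z},\qquad \operatorname{Re}g_z(y)=-\frac{y^2\operatorname{Re}z}{|1-izy|^2}\le0,$$
and hence
$$|g_z(y)-iy|=\frac{|z|y^2}{|1-izy|}\le\frac{|z|^2y^2}{\operatorname{Re}z}. \tag{C.1}$$
Thus $G(z)=\exp(\lambda\,\mathbb E[g_z(\omega h/\lambda)\mid\theta])$ is analytic and bounded by one on $\operatorname{Re}z>0$. The exponential is 1-Lipschitz on the closed left half-plane, so
$$|G(z)-e^{i\omega H}|\le\frac{\omega^2\,\mathbb E[h^2\mid\theta]}{\lambda}\cdot\frac{|z|^2}{\operatorname{Re}z}. \tag{C.2}$$

For $z=\frac12+iu$,
$$1+g_z(y)=\frac{1+uy+iy/2}{1+uy-iy/2}$$
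has modulus one. The Poisson generating function and Fubini's theorem give
$$\mathbb E[Z(\omega)\mid\theta]=\int(\kappa G)(\tfrac12+iu)\,du.$$

The function $\kappa$ is entire and is $O(|z|^{-4})$ in vertical strips. Since $\int(\sin u/u)^4du=2\pi/3$, Cauchy's theorem gives $\int\kappa(x+iu)\,du=1$ for every real $x$. It also lets us move the integral of $\kappa G$ to the line $\operatorname{Re}z=1/L$. For $x>0$, the inequality $|\sinh Lz|\le\cosh Lx$ yields
$$\int|\kappa(x+iu)|\,|x+iu|^2\,du\le\frac{3\cosh^4(Lx)}{2L^3x}. \tag{C.3}$$
Combine (C.2) with (C.3) at $x=1/L$. Since $\frac32\cosh^41<9$, the first claim follows.

On $\operatorname{Re}z=1/2$, (C.1) gives $|1+g_z(y)-e^{iy}|\le(2|z|^2+\frac12)y^2\le4|z|^2y^2$. All factors have modulus one, so their product differs from $e^{i\omega X}$ by at most
$$\min(2,\,4|z|^2\omega^2Q)\le8|z|^2\min(1,\omega^2Q).$$
Now apply (C.3) at $x=1/2$. ∎

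**Bias.** Differentiating twice in $x$ shows that
$$b\Psi\Big(\frac{x-t}b\Big)+\frac1{2\pi}\int\hat\phi(b\omega)e^{-i\omega t}\,\frac{e^{i\omega x}-1-i\omega x}{\omega^2}\,d\omega$$
is affine in $x$. Since $\mathbb EX=\mathbb EH$ and both variables have finite second moments, (3.1) gives
$$\mathbb EY(t)-S_b(t)=-\frac1{2\pi}\int\hat\phi(b\omega)e^{-i\omega t}\,\frac{\mathbb E[Z(\omega)-e^{i\omega H}]}{\omega^2}\,d\omega.$$
By Lemma C.1, this is $O(1/(MLb))=O(b^{s+2})$, and its derivative in $t$ is $O(b^{s+1})$. With Lemma A.2, the biases of $\widehat S$ and $\widehat F$ on $I$ are $O(b^{s+2})$ and $O(b^{s+1})$.

**Variance.** By Lemma C.1, the integral in (3.1) is $O(e^{2L}\sqrt Q)$ and its derivative is $O(e^{2L}\sqrt Q/b)$. The functions $\Phi$ and $\Psi$ are Lipschitz, $\Psi(x)-x^+$ is bounded, and $|\Phi(x)-\mathbf 1\{x\ge0\}|^2\lesssim(1+x^2)^{-1}$. For $t\in I$, Lemma A.1 therefore gives
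$$\mathbb E\big(1+Y'(t)-\mathbf 1\{H\le t\}\big)^2\lesssim b+\frac{e^{4L}}{Mb^2}\lesssim b+N^{0.45}b^{s+1},$$
$$\mathbb E\big(Y(t)-(H-t)^+\big)^2\lesssim b^2+\frac{e^{4L}}M\lesssim b+N^{0.45}b^{s+2}.$$
Here we used $1/M=Lb^{s+3}$ and $Le^{4L}\lesssim N^{0.45}$.

Let $F_N^\circ$ and $S_N^\circ$ be the empirical versions of $F$ and $S$ formed from the unobserved values $H(\theta_i)$. Add squared bias and variance, and use $N^{-0.55}x\le N^{-1.1}+x^2$. For $t\in I$, this gives
$$\mathbb E(\widehat F-F_N^\circ)^2(t)\lesssim\eta^2,\qquad \mathbb E(\widehat S-S_N^\circ)^2(t)\lesssim b^{2s+4}+b/N+N^{-1.1}. \tag{C.4}$$

**Inversion.** Put $w=N^{-1/2}+\eta\asymp N^{-1/2}+b^{s+1}$. For every fixed $A$, Theorem 3.1 and its proof give $[v-Aw,v+Aw]\subset J\subset I$ with probability tending to one. DKW and Lemma A.3 yield $v^*-v=O_P(w)$.

For fixed $A$, (C.4) also gives $\mathbb E\int_{v-Aw}^{v+Aw}|\widehat F-\alpha|=O(w^2)$. Since $b\to0$, (A.1) and (C.4) imply
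$$c^*-c=\frac{S_N^\circ(v)-S(v)}{1-\alpha}+O_P(b^{s+2})+o_P(N^{-1/2}). \tag{C.5}$$
This proves the upper bounds of Theorem 3.2.

### C.2 Lower Bounds

Lemma A.4 supplies the term $N^{-1/2}$. For the other term, choose a real Schwartz function $p$ with Fourier support in $\{1\le|\omega|\le2\}$ and $p(0)=p'(0)=1$. Set
$$b=(3M\log N)^{-1/(s+3)},\qquad q(x)=\delta b^sp''(x/b).$$
For small $\delta$, we have $|q|\le f_0/2$.

Define two populations. In both, the noiseless members have sub-density $f_0-|q|$. The remaining members have sub-density $|q|\pm q$ and noise variance $b^{-(s+1)}$. The noisy mass is $O(b^{s+1})$ and the density of $H$ is $f_0\pm q$, so Assumption 2.1 holds.

Reveal whether each member is noisy, which can only increase the distance between the populations. The sample mean is sufficient for a noisy member, and its noise variance is $b^{-(s+1)}/M=3b^2\log N$. Therefore
$$\mathrm{TV}(P_+,P_-)\le\delta b^{s+1}\big\|p''*\mathcal N(0,3\log N)\big\|_1\lesssim\delta N^{-3/2}\log N.$$
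The last step uses $\|g\|_1\lesssim\|\hat g\|_2+\|\hat g'\|_2$ and the fact that the Gaussian transform is at most $N^{-3/2}$ on the Fourier support of $p$. Hence $\mathrm{TV}(P_+^N,P_-^N)\lesssim\delta$, and Lemma A.4 applies.

The perturbation changes $F(0)$ by $\pm\delta b^{s+1}$ and $S(0)$ by $\pm\delta b^{s+2}$. The two VaRs thus have opposite signs and size $\asymp\delta b^{s+1}$. By (A.1), the CVaRs differ by
$$\frac{2\delta b^{s+2}}{1-\alpha}+O(\delta^2b^{2s+2}).$$
Taking $\delta$ small completes the proof of Theorem 3.2. ∎

### C.3 Normality

Let $\gamma$ be $\gamma_v$ or $\gamma_c$, so that $1\le2\gamma<2$. If $N=o((M\log M)^{2\gamma})$, then eventually $M\ge10\log N$. Also $N=o((ML)^{2\gamma})$, as one sees by separating the cases $N\le\sqrt M$ and $N>\sqrt M$.

For CVaR, this means $b^{s+2}=o(N^{-1/2})$, with $b$ as in Section 3.2. The result follows from (C.5) and the central limit theorem.

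For VaR, it means $\eta=o(N^{-1/2})$. Apply (A.2) with $u=N^{-1/2}$ and arbitrary fixed $d$, and apply Donsker's theorem to $F_N^\circ$. For each fixed $A$,
$$\widehat F(t)=F_N^\circ(v)+f(v)(t-v)+o_P(N^{-1/2})$$
uniformly over grid points with $|t-v|\le AN^{-1/2}$. The crossing inequalities in Lemma A.3 then give
$$v^*-v=\frac{\alpha-F_N^\circ(v)}{f(v)}+o_P(N^{-1/2}),$$
which proves normality.

Finally, $N/(M\log M)^{2\gamma}\to\infty$ implies $N/(M\log N)^{2\gamma}\to\infty$, by separating $N\le M^3$ from $N>M^3$. The converse follows from Theorem 3.2. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 4.2

**Lemma D.1.** *Let $m\ge1$, and suppose independent samples with unknown mean $\mu$ and variance $\sigma^2$ are available. There is a sampling rule with expected sample size $O(m+\sigma^2)$ and the following property. For every smooth $g$ with $\sup_{k\ge1}\|g^{(k)}\|_\infty\le\Lambda$, it yields an estimator $\hat g$ with*
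$$\mathbb E\hat g=g(\mu),\qquad \operatorname{Var}\hat g\lesssim\Lambda^2\sigma^2/m.$$
*The constants are absolute, and the sampling does not depend on $g$.*

*Proof.* Start with $\Pi_0=1$. At step $k\ge0$, let $X_k$ and $X_k'$ be the means of two fresh batches, each of size
$$n_k=1+\lfloor m16^k\Pi_k^2\rfloor,$$
and set $\Pi_{k+1}=\Pi_k(X_k'-X_k)$. Conditioning on the past gives
$$\mathbb E\Pi_{k+1}^2=2\sigma^2\,\mathbb E[\Pi_k^2/n_k]\le\frac{2\sigma^2}{m16^k},\qquad \mathbb En_{k+1}\le1+32\sigma^2.$$

Write $g[\cdots]$ for divided differences, extended continuously to repeated nodes. Those of positive order are bounded by $\Lambda$. Put
$$T_k=\Pi_k\,g[X_0,\dots,X_k],\qquad R_k=\Pi_k\,g[X_0,\dots,X_{k-1},\mu].$$
Then
$$R_k-T_k=\Pi_k(\mu-X_k)\,g[X_0,\dots,X_k,\mu].$$
Averaging over $X_k'$ shows that $R_{k+1}$ has the same expectation. Since $R_0=g(\mu)$ and $\mathbb E|R_k|\to0$, we obtain $\sum_k\mathbb ET_k=g(\mu)$.

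Draw an independent $K$ with $\mathbb P(K\ge k)=4^{-k}$, perform steps $0,\dots,K$, and return $\hat g=\sum_{k\le K}4^kT_k$. By Minkowski's inequality,
$$\|\hat g-g(\mu)\|_2\le\frac{\Lambda\sigma}{\sqrt m}+\Lambda\sum_{k\ge1}2^k\|\Pi_k\|_2\lesssim\frac{\Lambda\sigma}{\sqrt m}.$$
The same bound justifies termwise expectation, so $\hat g$ is unbiased. The expected sample size is $2\sum_k4^{-k}\mathbb En_k\lesssim m+\sigma^2$. ∎

**Lemma D.2.** *Let $t_0\in I$, $a\in\{\frac12,\frac14,\dots\}$ and $U=(H-t_0)/a$. There is a sampling rule for one fresh scenario, with expected cost $O(a^{-2})$ and the following property. Let $\psi$ be any real Schwartz function with Fourier support in $[-1,1]$ and $|\psi(x)|+|\psi'(x)|\le\Lambda/(1+x^2)$. Then the rule yields $Y_\psi$ with*
$$\mathbb EY_\psi=\mathbb E\psi(U),\qquad \mathbb EY_\psi^2\lesssim\Lambda^2a.$$
*The sampling does not depend on $\psi$.*

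*Proof.* **Screening.** Put $n=a^{-3}$. For $j\in\{1,2,4,\dots,n\}$, let $\widehat H_j$ be the mean of the first $j$ responses, and set
$$r_j=a(n/j)^{3/4},\qquad \pi_j=\Big(1+\max_{i\le j}\frac{(\widehat H_i-t_0)^2}{r_i^2}\Big)^{-1},$$
where $i$ also ranges over powers of two. Draw one uniform variable on $(0,1)$. Stop and return $0$ at the first $j$ for which it exceeds $\pi_j$.

For the analysis, regard all responses as generated whether or not they are requested. Given $\theta$ and the first $n$ responses, the scenario survives with probability $\pi_n$. By Lemma A.1, the expected cost of screening is at most
$$1+\sum_{j<n}j\,\mathbb E\pi_j\lesssim1+\sum_j(jr_j+r_j^{-2})\lesssim an+a^{-2}\lesssim a^{-2}.$$
Moreover, $\pi_n^{-1}\le1+2U^2+2\Delta$, where
$$\Delta=\sum_j\frac{(\widehat H_j-H)^2}{r_j^2},\qquad \mathbb E\Delta\le\frac B{na^2}\sum_j(j/n)^{1/2}\lesssim a.$$
Another application of Lemma A.1 gives
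$$\mathbb E[\psi(U)^2/\pi_n]\lesssim\Lambda^2\,\mathbb E\big[(1+U^2)^{-1}+\Delta\big]\lesssim\Lambda^2a. \tag{D.1}$$

**Estimation for survivors.** A *block* is the mean of $n$ fresh responses, minus $t_0$, divided by $a$. Given $\theta$, it has mean $U$ and variance $\sigma^2=a\operatorname{Var}(h\mid\theta)$. Thus $\mathbb E\sigma^2\le Ba$. Set
$$x=\frac{\widehat H_n-t_0}a,\qquad \nu=\frac1{\pi_n(1+x^2)}\ge1,\qquad g(y)=\frac{\psi(y)-\psi(x)}{y-x}.$$

On the real line, $|g|\lesssim\Lambda(1+x^2)^{-1/2}$. To see this, use the bound on $\psi'$ when $|x|\le1$ or $|y-x|\le|x|/2$, and the bound on $\psi$ otherwise. The function $g$ is also entire of exponential type at most one. Bernstein's inequality states that such functions satisfy $\|g'\|_\infty\le\|g\|_\infty$. All derivatives of $g$ therefore obey the same bound.

Let $D$ be the mean of $\lceil\nu\rceil$ blocks, minus $x$. Apply Lemma D.1 to further blocks with $m=1+\nu D^2$, and return
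$$Y_\psi=\frac{\psi(x)+D\hat g}{\pi_n}.$$

Given $\theta$ and the screening responses, the numerator has mean $\psi(x)+(U-x)g(U)=\psi(U)$. This proves unbiasedness. Its conditional variance is
$$g(U)^2\operatorname{Var}D+\mathbb E\big[D^2\operatorname{Var}(\hat g\mid D)\big]\lesssim\frac{\Lambda^2\sigma^2}{(1+x^2)\nu}=\Lambda^2\sigma^2\pi_n.$$
Hence $\mathbb EY_\psi^2\lesssim\mathbb E[\psi(U)^2/\pi_n]+\Lambda^2\mathbb E\sigma^2\lesssim\Lambda^2a$, by (D.1).

Finally, $\pi_n\le\pi_n\nu=(1+x^2)^{-1}$ and $\mathbb ED^2\le2\mathbb E\sigma^2$. The expected number of blocks is thus at most a constant times
$$\mathbb E\big[\pi_n(\nu+\nu D^2+\sigma^2)\big]\le\mathbb E(1+x^2)^{-1}+3\mathbb E\sigma^2\lesssim a,$$
where we used Lemma A.1 once more. Each block costs $a^{-3}$. ∎

**VaR.** Let $b$ be a small power of $1/2$, and put $\eta=b^{s+1}$. Compute a pilot $t_0=\tilde v$ with $N=b^{-2}$ and $M=b^{-3}$, at cost $b^{-5}\le b^{-(2s+3)}$. By Appendix B, $|t_0-v|\le Ab$ with any prescribed probability below one, for a suitable constant $A$. Condition on such a value of $t_0$, and set $J=[t_0-2Ab,t_0+2Ab]$. For small $b$,
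$$[v-Ab,v+Ab]\subset J\subset I.$$

For $t\in J$, write
$$F_b(t)=F_1(t)+\sum_{a=1/2,1/4,\dots,b}\big(F_a(t)-F_{2a}(t)\big).$$
The term of width $a$ equals $\mathbb E\psi(U)$, where
$$\psi(x)=\Phi(u-x)-\Phi\big((u-x)/2\big),\qquad u=(t-t_0)/a.$$
Since $|u|\le2A$, Lemma D.2 applies with one constant $\Lambda$, and one set of samples serves every $t\in J$. The term $F_1(t)$ has an unbiased estimator of bounded variance and cost, by Lemma D.1 with $m=1$. We count it as the level $a=1$.

Use $N_a=\lceil\eta^{-2}a^{3/2}b^{-1/2}\rceil$ independent scenarios at level $a$, and let $\widehat F$ be the sum of the level averages. Then
$$\operatorname{Var}\widehat F(t)\lesssim\sum_a\frac a{N_a}\lesssim\eta^2,\qquad \mathbb E[\text{cost}]\lesssim\sum_aN_aa^{-2}\lesssim\eta^{-2}b^{-1}+b^{-2}\lesssim b^{-(2s+3)}.$$
The bias is $O(\eta)$ by Lemma A.2. Apply Lemma A.3 with $F^\circ=F$, $w=\eta$ and $I'=J$. Since $\eta=o(b)$, the first grid crossing has error $O_P(b^{s+1})$.

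**CVaR.** Given a small $\varepsilon$, run the preceding procedure with $s=1$. At cost $O(\varepsilon^{-5/4})$, it produces $t_0$ with $|t_0-v|\lesssim\varepsilon^{1/2}$, with any prescribed probability below one. Condition on such a value. By (A.1),
$$t_0+S(t_0)/(1-\alpha)=c+O(\varepsilon).$$

Take a dyadic $b\asymp\varepsilon^{1/3}$, so that $S_b(t_0)=S(t_0)+O(\varepsilon)$. Telescope as before, using
$$S_a(t_0)-S_{2a}(t_0)=a\,\mathbb E\psi(U),\qquad \psi(x)=\Psi(x)-2\Psi(x/2).$$
This $\psi$ is Schwartz because $\Psi(x)-x^+$ decays rapidly, and its Fourier support lies in $[-1,1]$. By Lemma D.2, level $a$ has variance $O(a^3)$ and cost $O(a^{-2})$ per scenario. Lemma D.1 handles $S_1(t_0)$ with bounded variance and cost. With $N_a=\lceil\varepsilon^{-2}a^{5/2}\rceil$, the total variance is $O(\varepsilon^2)$ and the expected cost is $O(\varepsilon^{-2})$.

**Enforcing the budget.** Stop each stage if its cost exceeds a large constant times the stated bound. Given a successful pilot, Markov's inequality makes the probability of this event as small as desired. Choose the constants so that all failure probabilities sum to at most $\beta$. Finally, take $b\asymp\Gamma^{-1/(2s+3)}$ for VaR and $\varepsilon\asymp\Gamma^{-1/2}$ for CVaR, with constants large enough that the total cost is at most $\Gamma$. ∎
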